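# A Short Proof of the Regret Bound for Cost-Efficient Distributed Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Egger, Bitar, Wachter-Zeh and Gündüz use a combinatorial multi-armed bandit to find the fastest workers during distributed gradient descent. Their main theorem bounds the regret of a confidence radius policy under exponential response times. We give a short, self-contained proof with smaller constants. It consists of a deterministic count, one use of Markov's inequality and one use of Chebyshev's inequality, and needs no exponential bound on the lower tail. The same count and one integral give their bound for the Kullback–Leibler (KL) policy in exponential families. For arbitrary bounded response times, we show that this second bound needs an additional hypothesis.

## I. Introduction

A main node runs an iterative algorithm with the help of $n$ workers of unknown speeds. In each iteration it employs $r$ of them and waits until all $r$ have answered, and $r$ grows over time. Egger et al. [1] let the main node choose the workers whose mean response times have the smallest lower confidence bounds (LCBs). Their main result [1, Thm. 2] states that the expected time lost by not knowing the speeds, called the regret, is logarithmic in the number of iterations. This note gives a simpler proof of that result. All numbering and comparisons refer to the arXiv version of [1].

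### A. Related Work

*1) Distributed Gradient Descent:* The growing schedule comes from [2], where every worker receives a task and the slow ones are ignored. LCB rules that may give several tasks to one worker are studied in [3], [4]. Their regret bounds concern other policies and a proxy loss.

*2) Multi-Armed Bandits:* The proof in [1] follows [5], [6]. It attaches an auxiliary counter to each worker, takes a union bound over the sample sizes of two workers, and splits a wrong comparison into three events. It then imports a sub-gamma and a sub-Gaussian tail bound. The shortest alternatives we know adapt either the argument of [7], which asks all two-sided confidence intervals to hold at once, or the two-term decomposition of [8, Sec. 6] and [9, Ch. 8]. Both use exponential concentration on both tails.

The closest work to ours is [8]. Our Lemma 1 is its decomposition combined with the exchange step customary for multiple plays, as in [10, App. D.1], and we claim neither idea. The upper-tail inequality that we rederive in (6) is also classical [11, Sec. 2.4].

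For the KL policy, [1] refers to [8] for the main estimate. That estimate is proved by peeling, i.e., by cutting the range of sample sizes into geometric slices (see also [12]). We use instead the method of mixtures [13], which is developed for exponential families in [14].

### B. Contributions and Outline

Sections II and III fix the model and reduce the regret to two sums, each involving one worker at a time. This removes the auxiliary counters and the double union bound. Section IV states the main theorem. Two further observations make its proof simpler than the alternatives above.

1. **The variance suffices for the lower tail.** Chebyshev's inequality leaves a harmonic series. Its sum is of order $\log j/\delta^2$ after $j$ iterations with gap $\delta$, and fits within the constant of the theorem. We have not seen this step in earlier analyses.
2. **The radius is a truncated exponential series.** It equals $a+a^2/2$ for a suitable $a$. The upper tail therefore follows in one line from $1+a+a^2/2\le e^a$, with no theory of sub-gamma variables.

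Section V treats the KL policy, and Section VI concludes. The complete proof of the main theorem is in Appendices A and B and does not use Section V. No result of [1] is assumed. Theorems 2 and 3 carry the same numbers as their counterparts in [1].

## II. System Model and Preliminaries

**Notations.** We write $[r]=\{1,\dots,r\}$, and logarithms are natural.

The $s$-th task of worker $i$ takes time $X_{i,s}$. These variables are independent, and for fixed $i$ they have a common distribution function $F_i$ with mean $\mu_i$. Let $\bar X_{i,s}$ be the average of the first $s$ of them. Indexing response times by task rather than by iteration does not change the law of the process, since in both descriptions each employment produces a fresh sample.

Label the workers so that $\mu_1\le\dots\le\mu_n$. We assume $\mu_1<\mu_n$, since otherwise the gaps below are undefined.

Iteration $t$ employs a set $A(t)$ of $r(t)$ workers. The number $r(t)$ runs through $1,2,\dots,b$ on a fixed schedule, where $b\le n$. We fix a horizon $j$ and put $u=r(j)$.

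Let $T_i(t)\le t$ be the number of tasks given to worker $i$ in the first $t$ iterations. A policy is specified by functions $L_i(s,t)$ of $\bar X_{i,s}$, $s$ and $t$, with $L_i(0,t)=-\infty$. The set $A(t+1)$ consists of the $r(t+1)$ workers with the smallest values of
$$\mathrm{LCB}_i(t)=L_i(T_i(t),t).$$
Ties may be broken in any way that does not use future samples.

## III. Combinatorial Bandits for Distributed Learning

For a set $A$ of workers, let $\mu_A=\mathbb E[\max_{i\in A}X_{i,1}]$.

**Definition 1.** The regret and the largest gap between sets are
$$R_j=\sum_{t=1}^{j}\Big(\mathbb E[\mu_{A(t)}]-\min_{|A|=r(t)}\mu_A\Big),\qquad 
\Delta=\max_{r\le u}\big(\mu_{\{n-r+1,\dots,n\}}-\mu_{[r]}\big).$$
With $\mathcal P=\{(i,k)\in[n]\times[b]:\mu_i>\mu_k\}$, the smallest gap between workers is
$$\delta=\min_{(i,k)\in\mathcal P}(\mu_i-\mu_k).$$
For $\mu_i>\mu_1$, put $m_i=\max\{\mu_k:(i,k)\in\mathcal P\}$, so that $m_i\le\mu_i-\delta$.

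In [1], gaps are taken between the $\nu$-th fastest member of a set of size $r\le b$ and worker $\nu$, whenever the former is strictly slower. These are exactly the pairs in $\mathcal P$, since $(i,k)$ arises from the set $[k-1]\cup\{i\}$ with $\nu=k$. Thus $\delta$ is the $\delta_{\min}$ of [1].

**Definition 2.** Iteration $t$ is a *mistake* if $\mu_i>\mu_k$ for some $i\in A(t)$ and $k\in[r(t)]\setminus A(t)$. Let $N_j$ be the number of mistakes in the first $j$ iterations.

Call the workers *ordered* if $\mu_k\le\mu_i$ implies $F_k\ge F_i$. Exponential workers are ordered.

**Proposition 1.** *For ordered workers, $R_j\le\Delta\,\mathbb E[N_j]$.*

Every mistake comes from overestimating a fast worker or underestimating a slow one. We count the first kind by iterations and the second kind by samples.

**Lemma 1.** *Let $0\le t_0\le j$, and suppose that $L_i(s,j)\le L_i(s,t)$ for all $i$ whenever $t_0\le t\le j$ and $s\le t$. Then*
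$$\mathbb E[N_j]\le t_0+\sum_{k\le u}O_k+\sum_{i:\,\mu_i>\mu_1}U_i, \tag{1}$$
*where*
$$O_k=\sum_{t=t_0}^{j-1}\Pr\big(\mathrm{LCB}_k(t)>\mu_k\big),\qquad U_i=\sum_{s=0}^{j-1}\Pr\big(L_i(s,j)\le m_i\big).$$

Both statements are proved in Appendix A.

## IV. Confidence Radius Based Policy

For $s\ge1$, the first policy of [1] uses
$$L_i(s,t)=\bar X_{i,s}-\theta,\qquad \theta=\sqrt{\frac{8\log t}{s}}+\frac{4\log t}{s}. \tag{2}$$

**Theorem 2.** *Let the response times be exponential with rates $1/\mu_i\ge1$. For every $j\ge1$, policy (2) satisfies*
$$R_j\le\Delta\left[(n-1)\left(\frac{40\log j}{\delta^2}+1\right)+u\,\frac{\pi^2}{6}\right]. \tag{3}$$
*In particular, it satisfies the bound of [1, Thm. 2],*
$$R_j\le\Delta\, n\left(\frac{48\log j}{\min\{\delta^2,\delta\}}+1+u\,\frac{\pi^2}{3}\right).$$

*Proof.* See Appendix B.

## V. KL-Based Policy

Let $(p_q)_{q\in I}$ be a canonical one-parameter exponential family, indexed by its mean. As in every regular family, we take $I$ to be an open interval whose closure contains all observations. This is what allows the policy to be evaluated at empirical means. Let $D(x\|q)$ be the KL divergence of $p_x$ from $p_q$, extended in $x$ to the endpoints of $I$ by continuity.

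We assume $\mu_i\in I$ and consider the two cases of [1], [8]:

- **(a)** Worker $i$ has law $p_{\mu_i}$.
- **(b)** The response times are bounded (for example, finitely supported) and scaled to $[0,1]$, and $(p_q)$ is the Bernoulli family.

Put $f(t)=\log t+3\log\log t$. For $s\ge1$ and $t\ge3$, the second policy of [1] takes $L_i(s,t)$ to be the infimum of those $q\in I$ for which $q\ge\bar X_{i,s}$ or $sD(\bar X_{i,s}\|q)\le f(t)$. The function $q\mapsto D(x\|q)$ is continuous and decreasing for $q\le x$. Hence, for $q\in I$,
$$L_i(s,t)>q\iff \bar X_{i,s}>q\ \text{ and }\ sD(\bar X_{i,s}\|q)>f(t). \tag{4}$$
In the first three iterations, where $f$ is undefined or negative, the choice of workers may be arbitrary.

Fix $\epsilon>0$. For $(i,k)\in\mathcal P$, define $\phi_{ik}\in(\mu_k,\mu_i)$ by $D(\phi_{ik}\|\mu_k)=D(\mu_i\|\mu_k)/(1+\epsilon)$. Set
$$D_{\min}=\min_{\mathcal P}D(\mu_i\|\mu_k),\qquad D_{\max}=\max_{\mathcal P}D(\mu_i\|\mu_k),\qquad D_\epsilon=\min_{\mathcal P}D(\phi_{ik}\|\mu_i),$$
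$$Q=\frac{\exp\!\big(-D_\epsilon\,[(1+\epsilon)f(j)/D_{\max}-1]\big)}{1-\exp(-D_\epsilon)}.$$

**Theorem 3.** *In cases (a) and (b), for every $j>3$,*
$$\mathbb E[N_j]\le nu\left(7\log\log j+\frac{1+\epsilon}{D_{\min}}f(j)+Q\right). \tag{5}$$
*In case (a), and for ordered workers in case (b), $R_j$ is at most $\Delta$ times the right side of (5). This is the bound of [1, Thm. 3].*

*Proof.* See Appendix C.

**Remark 1.** No ordering is assumed in [1, Thm. 3], but the regret bound can fail in case (b) without it. Let workers 1 and 2 be Bernoulli with mean $0.4$, and let workers 3 and 4 always take time $0.5$. Let $r(t)=2$ for $t\ge2$. Every such iteration that is not a mistake employs $\{1,2\}$. However, $\mu_{\{1,2\}}=0.64$ and $\mu_{\{3,4\}}=0.5$. Thus $R_j\ge0.14\,(j-1-\mathbb E[N_j])$, which grows linearly in $j$ by (5).

## VI. Conclusion

The main regret bound of [1] follows from a counting lemma, one exponential moment and the variance. The proof lowers the constant $48$ to $40$ and replaces the additive term of order $nu$ by one of order $n+u$. The same lemma yields the KL bound for exponential families and for ordered bounded response times.

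## Appendix A: Proofs of Proposition 1 and Lemma 1

*Proof of Proposition 1.* The maximum over $A$ has distribution function $\prod_{i\in A}F_i$, so $\mu_A$ is a nondecreasing function of the means in $A$. Among sets of size $r$, it is therefore smallest for $[r]$ and largest for the $r$ slowest workers. Hence an iteration costs at most $\Delta$.

If an iteration with set $A$ is not a mistake, all workers in the equally large sets $A\setminus[r]$ and $[r]\setminus A$ have the same mean. Then $\mu_A=\mu_{[r]}$, and the iteration costs nothing. ∎

*Proof of Lemma 1.* Let iteration $t+1$ be a mistake, where $t_0\le t<j$, and take $i$ and $k\le u$ as in Definition 2. If $\mathrm{LCB}_k(t)>\mu_k$, charge the mistake to the term $t$ of $O_k$.

Otherwise put $s=T_i(t)$. Worker $i$ was chosen and worker $k$ was not, so
$$L_i(s,j)\le\mathrm{LCB}_i(t)\le\mathrm{LCB}_k(t)\le\mu_k\le m_i.$$
Charge the mistake to the term $s$ of $U_i$.

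A term is charged only when its event occurs. No term is charged twice, because employing $i$ increases $T_i$. Adding the first $t_0$ iterations and taking expectations gives (1). ∎

## Appendix B: Proof of Theorem 2

We apply Lemma 1 with $t_0=0$. All means lie in $(0,1]$, so $\delta<1$. The radius in (2) is
$$\theta=a+\frac{a^2}{2},\qquad a=\sqrt{\frac{8\log t}{s}}.$$

*Overestimates.* The variable $S=s\bar X_{k,s}/\mu_k$ is a sum of $s$ independent exponentials of mean one. Hence $e^{\theta S/(1+\theta)}$ has mean $(1+\theta)^s$. Using $\mu_k\le1$, Markov's inequality and $1+\theta\le e^a$ in turn, we get
$$\Pr\big(L_k(s,t)>\mu_k\big)\le\Pr\big(S>s(1+\theta)\big)\le(1+\theta)^se^{-s\theta}\le e^{-sa^2/2}=t^{-4}. \tag{6}$$
Summing over $1\le s\le t$ and over $t$ gives $O_k\le\sum_{t\ge1}t^{-3}\le\pi^2/6$.

*Underestimates.* Take $t=j$ and $h=32\log j/\delta^2$. For $s>h$ we have $a\le\delta/2$, and so $\theta\le5\delta/8$. Since $m_i\le\mu_i-\delta$ and $\bar X_{i,s}$ has variance $\mu_i^2/s\le1/s$, Chebyshev's inequality gives
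$$\Pr\big(L_i(s,j)\le m_i\big)\le\Pr\Big(\bar X_{i,s}\le\mu_i-\frac{3\delta}{8}\Big)\le\frac{64}{9\delta^2s}\le\frac{8}{\delta^2s}.$$
At most $h+1$ terms of $U_i$ have $s\le h$. The remaining terms have $s\ge2$, since $h>1$ when $j\ge2$. Therefore
$$U_i\le h+1+\frac{8}{\delta^2}\sum_{s=2}^{j}\frac1s\le\frac{40\log j}{\delta^2}+1.$$

Inequality (1) contains $u$ terms $O_k$ and at most $n-1$ terms $U_i$. Proposition 1 now gives (3). ∎

## Appendix C: Proof of Theorem 3

For $x,q\in I$, the log-likelihood ratio $g_{x,q}(z)=\log\big(p_x(z)/p_q(z)\big)$ is affine in $z$, and we regard it as an affine function on $\mathbb R$. Its slope has the sign of $x-q$, and $g_{x,q}(x)=D(x\|q)$. Moreover,
$$\mathbb E\big[\exp g_{x,\mu_i}(X_{i,s})\big]\le1. \tag{7}$$
In case (a) this is an equality. In case (b) it follows, as in [15], from the convexity bound $e^{g(z)}\le(1-z)e^{g(0)}+ze^{g(1)}$. We also use that $D(x\|q)$ is continuous and strictly increasing in $x$ for $x\ge q$.

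The following lemma is proved at the end of this appendix.

**Lemma 4.** *For every worker $k$ and every $t\ge3$,*
$$\Pr\big(\mathrm{LCB}_k(t)>\mu_k\big)\le\frac{f(t)(1+\log t)}{e^{f(t)}-1}\le\frac{7}{t\log t}.$$

We apply Lemma 1 with $t_0=4$.

*Overestimates.* Lemma 4 gives
$$O_k\le\int_3^j\frac{7\,dt}{t\log t}\le7\log\log j.$$

*Underestimates.* Choose $k\le b$ with $\mu_k=m_i$, and put $\phi=\phi_{ik}$ and
$$h=\frac{f(j)}{D(\phi\|m_i)}=\frac{(1+\epsilon)f(j)}{D(\mu_i\|m_i)}.$$
By (4), if $s>h$, then $L_i(s,j)\le m_i$ forces $\bar X_{i,s}\le\phi$. Since $g_{\phi,\mu_i}$ is decreasing, this implies
$$\exp\big(s\,g_{\phi,\mu_i}(\bar X_{i,s})\big)\ge e^{sD(\phi\|\mu_i)}\ge e^{sD_\epsilon}.$$
The left side has mean at most one by (7), so the event has probability at most $e^{-sD_\epsilon}$. Summing the geometric series gives
$$U_i\le1+h+\frac{e^{-hD_\epsilon}}{1-e^{-D_\epsilon}}\le1+\frac{1+\epsilon}{D_{\min}}f(j)+Q.$$

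Substituting both estimates into (1), we obtain
$$\mathbb E[N_j]\le n+3+7u\log\log j+(n-1)\Big(\frac{1+\epsilon}{D_{\min}}f(j)+Q\Big).$$
For $j\ge8$ we have $7\log\log j\ge5$. As $n\ge2$, it follows that $n+3\le5(n-1)\le7(n-1)u\log\log j$, which gives (5). For $4\le j\le7$, (5) holds because $N_j\le j\le14\log\log j$.

In case (a) the likelihood ratios are monotone, so the workers are ordered. The regret bounds follow from Proposition 1. ∎

*Proof of Lemma 4.* Write $f=f(t)$, $\mu=\mu_k$ and $T=T_k(t)$. For $y>0$, let $x(y)\in I$ be the solution of $D(x\|\mu)=y$ with $x>\mu$, and set
$$W_y=\prod_{s=1}^{T}\exp g_{x(y),\mu}(X_{k,s}).$$
If there is no solution, set $W_y=0$. Each iteration multiplies the product either by one or by a fresh factor satisfying (7), and the choice is made before that factor is seen. Hence $\mathbb E[W_y]\le1$. By Tonelli's theorem,
$$W=\int_0^f\frac{W_y\,dy}{\max\{y,f/t\}}\qquad\text{satisfies}\qquad\mathbb E[W]\le1+\log t.$$

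Suppose that $\mathrm{LCB}_k(t)>\mu$. Then $1\le T\le t$, and (4) gives $\bar X_{k,T}>\mu$ and $D(\bar X_{k,T}\|\mu)>f/T$. So for $0<y\le f/T$, the point $x(y)$ exists and lies below $\bar X_{k,T}$. Since $g_{x(y),\mu}$ is increasing,
$$W_y=\exp\big(T\,g_{x(y),\mu}(\bar X_{k,T})\big)\ge e^{Ty}.$$
For these $y$ we also have $\max\{y,f/t\}\le f/T$. Thus
$$W\ge\frac Tf\int_0^{f/T}e^{Ty}\,dy=\frac{e^f-1}{f}.$$
This bound does not depend on $T$, and Markov's inequality gives the first claim.

The second claim follows from $f\le\frac73\log t$, $\;1+\log t\le2\log t$ and $e^f-1\ge\frac23\,t\log^3t$, all valid for $t\ge3$. The first of these uses $\log x\le x/e$, and the last uses $e^f=t\log^3t\ge3$. ∎
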